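\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mycorollary}{Corollary}

\newcommand{\PA}{P_{\text{Abs}}}
\newcommand{\Pinf}{P^{\infty}_{\text{Abs}}}
\newcommand{\Pstar}{P^{*}_{\text{Abs}}}
\newcommand{\QA}{Q_{\text{Abs}}}
\newcommand{\VA}{V_{\text{Abs}}}
\newcommand{\Vmin}{V_{\text{min}}}
\newcommand{\Evar}{E_{\text{var}}}
\newcommand{\Eest}{E_{\text{est}}}
\newcommand{\Ecls}{E_{\text{class}}}
\newcommand{\fsz}{f_{s\to z}}

\title{The Bottleneck Simulator Bound: \\ A Proof by One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bottleneck Simulator of Serban et al.\ (2018) is a learned environment model whose transitions pass through a discrete abstract state.
Their main theorem bounds the error of its optimal state-action values by a structural term, a variance term and two bias terms.
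We give a proof consisting of one identity, read directly off the Bellman equations.
It rests on the fact that the true dynamics and the infinite-data simulator agree on every function of the abstract state.
The shorter argument also proves more: both bias terms can be deleted, the structural term can be halved, and the two remaining constants are optimal.
The original bound follows, with its strict inequality except in one degenerate case, where we show that equality can occur.
\end{abstract}

\section{Introduction}

An agent that plans in a learned model inherits the errors of that model.
A basic task in model-based reinforcement learning (RL) is therefore to bound how far the resulting values can be from the true ones.

\citet{serban2018} do this for the Bottleneck Simulator, which first predicts an abstract state and then samples a full state consistent with it.
Their main result, Theorem~2 of that paper, splits the error into four terms.\footnote{All references to their statements and proofs are to the arXiv version.}
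Their proof, the only one we know of, starts from a residual lemma for contracting Bellman operators.
A chain of fifteen displayed steps and a final triangle inequality then compare the learned and true transition probabilities state by state, through two intermediate models.

Most of this comparison can be avoided.
The bound weights transition errors by a function $\Vmin$ that depends only on the abstract state.
One of the intermediate models has, by definition, exactly the true abstract-state probabilities.
So this model and the true dynamics give $\Vmin$ the same expectation.
The original proof loses this cancellation when it moves absolute values inside the sum over next states, and its two bias terms pay for a quantity that was zero.

We make two contributions.
First, we use the cancellation to prove a two-term bound which implies the four-term one.
The whole proof takes a few lines (Appendix~\ref{app:proof}) and uses no lemma or outside result.
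Second, we show by small examples that the two-term bound is attained, and that it can be zero when the four-term bound is large.

\section{Background}

We work with a Markov decision process (MDP) $\langle S, A, P, R, \gamma\rangle$ with finite $S$ and $A$, rewards $R(s,a)\in[0,r_{\text{max}}]$ and discount factor $\gamma\in(0,1)$.
For a transition distribution $K$ and a function $V$ on $S$, write
\[
(KV)(s,a)=\sum_{s'\in S}K(s'|s,a)\,V(s').
\]
This is an average, so if $V$ takes its values in an interval, then so does $KV$.
The optimal value functions are non-negative and solve the Bellman equations
\begin{equation}
Q^*=R+\gamma PV^*, \qquad V^*(s)=\max_{a\in A}Q^*(s,a). \label{eq:true}
\end{equation}
As in \citet{serban2018}, the bounds concern these stationary fixed points.
Relations between functions are meant pointwise, and $\|\cdot\|_\infty$ is the maximum absolute value over $S\times A$.

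\section{Bottleneck Simulator}

The objects in this section are those of \citet{serban2018}.
A surjection $\fsz:S\to Z$ assigns an abstract state to each state.
We call $S_z=\{s:\fsz(s)=z\}$ the \textit{block} of $z$.
A transition distribution $K$ is \textit{factorized} if
\[
K(s'|s,a)=\sum_{z'\in Z}K(z'|s,a)\,K(s'|z'),
\]
where $K(z'|s,a)$ is a distribution on $Z$ and $K(s'|z')$ is a distribution supported in $S_{z'}$.
A Bottleneck Simulator replaces $P$ by a factorized $\PA$, and its optimal values solve
\begin{equation}
\QA=R+\gamma\PA\VA, \qquad \VA(s)=\max_{a\in A}\QA(s,a). \label{eq:abs}
\end{equation}

Let $P^{\pi_D}$ be the state visitation distribution of the policy that collects the data.
The \textit{infinite-data simulator} $\Pinf$ is the factorized distribution given by
\begin{equation}
\Pinf(z'|s,a)=\sum_{s'\in S_{z'}}P(s'|s,a),
\qquad
\Pinf(s'|z')=\frac{P^{\pi_D}(s')}{\sum_{\bar s\in S_{z'}}P^{\pi_D}(\bar s)}\quad\text{for } s'\in S_{z'}. \label{eq:inf}
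\end{equation}
The second formula presupposes that every block is visited.
For our proof, any other distribution on $S_{z'}$ would do equally well.

\section{Mathematical Analysis}

We first name the four error terms, then state the two-term bound, and then deduce the original one.
Define
\[
\epsilon=\max_{\fsz(s)=\fsz(s')}|V^*(s)-V^*(s')|,
\qquad
\Vmin(s)=\min_{s':\,\fsz(s')=\fsz(s)}V^*(s'),
\]
and, for transition distributions $K$ and $L$,
\[
d(K,L)=\Big\|\sum_{s'\in S}\Vmin(s')\,\big|K(s'|s,a)-L(s'|s,a)\big|\Big\|_\infty .
\]
Let $\Pstar$ minimize $d(\cdot,P)$ over factorized distributions.
Serban et al.\ call $\epsilon$ the structural discrepancy, and their other three terms are
\begin{align*}
\Evar&=d(\PA,\Pinf) && \text{Estimation variance}\\
\Eest&=d(\Pinf,\Pstar) && \text{Estimation bias}\\
\Ecls&=d(\Pstar,P) && \text{Class bias.}
\end{align*}

\begin{mytheorem}\label{thm:main}
Every Bottleneck Simulator satisfies
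\begin{equation}
\|Q^*-\QA\|_\infty\le\frac{\gamma}{1-\gamma}\,(\epsilon+\Evar). \label{eq:two}
\end{equation}
\end{mytheorem}
\begin{proof}
Given in Appendix~\ref{app:proof}.
\end{proof}

\begin{mycorollary}[Theorem 2 of Serban et al.]\label{cor:four}
Every Bottleneck Simulator satisfies
\begin{equation}
\|Q^*-\QA\|_\infty\le\frac{\gamma}{1-\gamma}\,(2\epsilon+\Evar+\Eest+\Ecls), \label{eq:four}
\end{equation}
and the inequality is strict if any one of $\epsilon$, $\Eest$, $\Ecls$ is positive.
\end{mycorollary}
\begin{proof}
The right-hand side of eq.~\eqref{eq:four} exceeds that of eq.~\eqref{eq:two} by $\frac{\gamma}{1-\gamma}(\epsilon+\Eest+\Ecls)$, and all three summands are non-negative.
\end{proof}

\textbf{Strictness}:
Serban et al.\ state eq.~\eqref{eq:four} with a strict inequality, and the text introducing their theorem assumes $\epsilon>0$.
Corollary~\ref{cor:four} gives strictness under that assumption.
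It leaves out only the case $\epsilon=\Eest=\Ecls=0$, where the strict inequality is false in general (Section~\ref{sec:tight}).
Their appendix restates the theorem with $(1-\gamma)^2$ in the denominators, which is weaker and so also follows.

\textbf{Bias Terms}:
Factorizing the dynamics does introduce error, but Theorem~\ref{thm:main} shows that $\epsilon$ already accounts for its whole effect on the optimal values.
The minimizer $\Pstar$ never enters the proof.

\textbf{Variance Term}:
The proof uses $\Evar$ only as an upper bound on $\|(\Pinf-\PA)\Vmin\|_\infty$, so this norm may replace $\Evar$ in eq.~\eqref{eq:two}.
It depends on the simulator only through the abstract predictions $\PA(z'|s,a)$.
The resulting guarantee is thus the same for every way of sampling a full state within its block.

\section{Examples}

Both examples have a single action, which we drop from the notation.

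\subsection{The Two-Term Bound Is Attained}\label{sec:tight}

\textbf{Setup}:
Fix $u,w\ge0$ and $p\in[0,1]$.
Take states $0,1,2$ with rewards $0,\,u,\,u+w$, and blocks $\{0\}$ and $\{1,2\}$.
In the true MDP every state moves to $0$.
Data episodes start in state $2$, so both blocks are visited.
In the simulator every state moves to $2$ with probability $p$, and otherwise to $1$.

\textbf{Evaluation}:
Here $V^*=R$ and $\Vmin=(0,u,u)$, so $\epsilon=w$.
Since $\Pinf=P$, the true dynamics are factorized, which gives $\Eest=\Ecls=0$ and $\Evar=u$.
Each simulated step after the first has expected reward $u+pw$, and hence
\[
\|Q^*-\QA\|_\infty=\frac{\gamma}{1-\gamma}\,(p\,\epsilon+\Evar).
\]
For $p=1$ this is equality in eq.~\eqref{eq:two}, for any prescribed $\gamma$, $\epsilon$ and $\Evar$, so neither constant can be lowered.
Letting $p\to1$ gives the same conclusion for simulators with full support on each block.
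For $w=0$, both sides of eq.~\eqref{eq:four} equal $\gamma u/(1-\gamma)$, so that inequality is not always strict.

\subsection{The Bias Terms Can Be Large Without Any Error}

\textbf{Setup}:
Take two absorbing states with reward $1$, put them in one block, and let $\PA=\Pinf$.

\textbf{Evaluation}:
Here $V^*=\Vmin=1/(1-\gamma)$ and $\epsilon=\Evar=0$, so Theorem~\ref{thm:main} gives $\QA=Q^*$.
A factorized distribution uses the same probabilities $(q,1-q)$ from both states, so
\[
\Ecls=\min_{0\le q\le1}\frac{2\max(q,1-q)}{1-\gamma}=\frac1{1-\gamma}.
\]
The four-term bound is therefore at least $\gamma/(1-\gamma)^2$.

\section{Related Work}

\textbf{State Aggregation}:
The idea of comparing $V^*$ with $\Vmin$ in this problem comes from \citet{serban2018}.
Apart from their theorem, the closest result is the hard aggregation bound of \citet{tsitsiklis1996}: the optimal values of the aggregated problem are within $\epsilon/(1-\gamma)$ of $V^*$.
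When $\PA=\Pinf$, the block averages $\sum_s\Pinf(s|z)\VA(s)$ are exactly those aggregated values, and one Bellman backup gives eq.~\eqref{eq:two}.
This special case of Theorem~\ref{thm:main} should be credited to them.
\citet{li2025} extend the bound to soft aggregation, following a proof of \citet{bertsekas1996}.
That proof builds upper and lower solutions from the block minima and maxima of $V^*$, and iterates a monotone contraction on each.
Passing from there to a learned $\PA$ would take a separate perturbation argument, whose usual form weights errors by simulator values instead of $\Vmin$.
Our identity treats aggregation and estimation together, and gives both directions at once.

\textbf{Model-based RL}:
Bounding an error by $\gamma$ times itself plus a one-step term is a standard device.
It appears in the residual lemma that Serban et al.\ take from \citet{jiang2015}, and in the usual proof of the simulation lemma of \citet{kearns2002}, as reviewed by \citet{lobel2024}.
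The latter proof also saves a factor of two by using the range of a function instead of its magnitude, as we do for $\epsilon$.
The principle that a model need only get the relevant expectations right underlies value-aware model learning \citep{farahmand2017} and value equivalence \citep{grimm2020}.
What we add is its use on $P$, $\Pinf$ and $\Vmin$, which reduces the four-term theorem to one identity.

\section{Conclusion}

The main theorem on the Bottleneck Simulator follows by subtracting two Bellman equations and measuring both value functions from $\Vmin$.
Because $P\Vmin=\Pinf\Vmin$, only the structural discrepancy and the estimation variance remain, each with the optimal coefficient $\gamma/(1-\gamma)$.

\appendix

\section{Theorem 1}\label{app:proof}

Write $\Delta=\|Q^*-\QA\|_\infty$. The claim is that $\Delta\le\frac{\gamma}{1-\gamma}(\epsilon+\Evar)$.

\begin{proof}
The function $\Vmin$ is constant on each block, and by eq.~\eqref{eq:inf} the distributions $P$ and $\Pinf$ give each block the same probability.
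Hence $P\Vmin=\Pinf\Vmin$, and subtracting eq.~\eqref{eq:abs} from eq.~\eqref{eq:true} gives
\[
\frac{Q^*-\QA}{\gamma}
=\underbrace{P(V^*-\Vmin)}_{\in\,[0,\ \epsilon]}
\;-\;\underbrace{\PA(\VA-\Vmin)}_{\in\,[-\Delta,\ \epsilon+\Delta]}
\;+\;\underbrace{(\Pinf-\PA)\Vmin}_{\in\,[-\Evar,\ \Evar]}.
\]
The first range holds because $0\le V^*-\Vmin\le\epsilon$.
The second holds because, in addition, $|\VA-V^*|\le\Delta$, as we see by maximizing $Q^*-\Delta\le\QA\le Q^*+\Delta$ over actions.
The third holds by the definition of $\Evar$, since $\Vmin\ge0$.
Thus $\Delta\le\gamma(\epsilon+\Delta+\Evar)$, which rearranges to the claim.
\end{proof}

\end{document}
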